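\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathbf M}
\newcommand{\bb}{\mathbf b}
\newcommand{\xx}{\mathbf x}
\newcommand{\cc}{\mathbf c}
\newcommand{\mm}{\mathbf m}
\newcommand{\rr}{\mathbf r}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\best}{top}

\begin{document}

\title{Update Time Exponents for Dynamic Graph Regression\\ on Directed and Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em dynamic graph regression}, a least squares fit to the node embeddings of an $n$-node graph is maintained while the graph changes. For the embedding that lists the $d$ nearest nodes of every node, Chehreghani gave an update time independent of $n$ on undirected unweighted graphs, and stated that the result extends to directed graphs.

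We show that this approach fails once edges have directions or weights, or ties are broken by identifier, and we find the bounds that replace it. For every constant $d\ge2$, our first algorithm maintains the exact solution on weighted directed graphs in $\Ot(n^{1-1/(d-1)})$ deterministic worst-case time. On unweighted directed graphs with $d\ge3$, our second algorithm chooses the ties itself and takes $\Ot(n^{1-1/(d-2)})$ time. We prove unconditionally that both exponents are optimal among subtraction-free algorithms, a class that contains ours. For unrestricted algorithms, even randomized and approximate ones, a smaller exponent would refute the $\mathrm{OuMv}_k$ hypothesis, and one exponent below $1$ for all $d$ would refute SETH.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given an $n\times d$ matrix $\M$ and a vector $\bb$ of measured values, {\em linear regression} asks for a vector $\xx$ that minimizes $\|\M\xx-\bb\|_2$. In graph regression, the rows of $\M$ describe the nodes of a graph. When the graph is dynamic, the solution has to be revised after each insertion or deletion of an edge or a node. For suitable embeddings this can be done exactly in $O(nd)$ time~\cite{C19a}.

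Chehreghani~\cite{C19b} used sketching to make the update time sublinear in $n$, and even constant when $d$ and the accuracy are constants. His algorithms need an {\em edge-update-efficient} embedding, in which an edge update changes $O(1)$ rows. The embedding he proposes is the {\em $d$-nearest neighborhood}: row $v$ lists the $d$ nodes closest to $v$. It is analyzed for undirected unweighted graphs, with an arbitrary choice among equally distant nodes. The directed case is described there as a routine extension.

We ask how far these results can be extended. The graph may be directed or not, and weighted or not. Ties may be {\em fixed}, in favor of the smaller identifier, or {\em free}, that is, left to the algorithm. Table~\ref{tab} gives our answer for the seven settings other than the original one.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Graphs & Free ties & Fixed ties\\
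\hline
undirected, unweighted & setting of~\cite{C19b} & $1-1/(d-1)$\\
directed, unweighted & $1-1/(d-2)$ & $1-1/(d-1)$\\
undirected, weighted & $1-1/(d-1)$ & $1-1/(d-1)$\\
directed, weighted & $1-1/(d-1)$ & $1-1/(d-1)$\\
\hline
\end{tabular}
\caption{The exponent of $n$ in the update time, for constant $d\ge3$. Each is achieved by our algorithms and is optimal for subtraction-free algorithms.}
\label{tab}
\end{table}

Write each exponent as $1-1/k$, where $k$ is $d-1$ or $d-2$.
\begin{itemize}
\item (Theorems~\ref{thm:fixed} and~\ref{thm:free}). The exact solution can be maintained deterministically in $\Ot(n^{1-1/k})$ worst-case time per update, after near-linear pre-processing. We need no bound on the degrees and no assumption on the rank. To our knowledge, these are the first sublinear bounds proved in these settings.
\item (Corollary~\ref{cor:rows} and Theorem~\ref{thm:monotone}). For $k\ge2$, one edge update can force $\Omega(n)$ rows to change, so the method of~\cite{C19b} does not extend. Moreover, every algorithm that forms $\M^*\bb$ without subtraction needs $\Omega(n^{1-1/k}/\log^kn)$ amortized time. Both statements are unconditional.
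\item (Theorem~\ref{thm:general}). For $k\ge 2$, any algorithm with an exponent below $1-1/k$ refutes the $\mathrm{OuMv}_k$ hypothesis, even if it is randomized and only $n^{o(1)}$-approximate. Independently of that hypothesis, the exponent is at least $1-O(1/\sqrt d)$ under the hyperclique hypothesis, and cannot stay bounded away from $1$ under SETH.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:related} contain definitions and related work. Section~\ref{sec:tools} develops the techniques shared by our two algorithms, which are presented in Sections~\ref{sec:fixed} and~\ref{sec:free}. Section~\ref{sec:lower} proves the lower bounds. We discuss the scope of the results in Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $d\ge2$ is a constant. Hidden constants, and the power of $\log n$ hidden by $\Ot$, may depend on $d$. We write $[N]=\{1,\dots,N\}$, and $\M^*$ and $\M^\dag$ for the transpose and the pseudoinverse of $\M$.

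The graph $G$ is simple and has $n$ nodes. An undirected edge is a pair of opposite arcs. A node is identified with its identifier, a positive integer. Weights are positive integers and measured values are integers. All these numbers fit in a word of $O(\log n)$ bits. As in~\cite{C19b}, an {\em update} inserts or deletes an edge, or a node with $O(1)$ incident edges. So that all rows are defined, we assume that initially and after each update every node reaches at least $d$ other nodes.

\begin{definition}
Let $\rho_1\le\dots\le\rho_d$ be the $d$ smallest distances from $v$ to other nodes. A row $(y_1,\dots,y_d)$ of distinct nodes other than $v$ is {\em valid} for $v$ if $\dist(v,y_j)=\rho_j$ for all $j$. The {\em canonical} row is the valid row that breaks ties in favor of smaller identifiers. With {\em fixed ties}, $\M$ consists of the canonical rows. With {\em free ties}, the algorithm may choose any valid rows, anew after each update.
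\end{definition}

For validity it suffices that $\dist(v,y_j)\le\rho_j$ for all $j$, because the distances to $d$ distinct nodes sum to at least $\sum_j\rho_j$. We put $k=d-2$ for directed unweighted graphs with free ties, and $k=d-1$ in the other six settings that we study.

A vector $\xx$ is an {\em $\alpha$-approximation} if $\|\M\xx-\bb\|_2\le\alpha\min_{\xx'}\|\M\xx'-\bb\|_2$. Let $\mm_v$ be the row of $v$, written as a column, and let
\[
g(v)=(\mm_v\mm_v^*,\ b_v\mm_v)
\]
be the {\em contribution} of $v$. Then $\sum_vg(v)=(\M^*\M,\M^*\bb)$. From this sum, the exact solution $\M^\dag\bb=(\M^*\M)^\dag\M^*\bb$ is obtained with $O(1)$ operations on rationals of $O(\log n)$ bits. Our algorithms compute this sum without storing $\M$.

The following model, in the style of the semigroup model of range searching~\cite{Fre81}, makes ``subtraction-free'' precise.

\begin{definition}
\label{def:monotone}
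A {\em monotone} algorithm treats the measured values as indeterminates and stores linear forms in them, starting with the forms $b_v$. In one {\em step} it creates $\lambda f+\mu f'$ from stored forms $f,f'$ and scalars $\lambda,\mu\ge0$. After each update, the entries of $\M^*\bb$ must be among the stored forms. Memory, randomness, all computation on the graph, and solving the final $d\times d$ system are free.
\end{definition}

\section{Related work}
\label{sec:related}

When rows are inserted and deleted explicitly, recursive least squares takes $O(d^2)$ time per row. Jiang, Peng and Weinstein~\cite{JPW23} study the complexity of that problem. Here the difficulty is that one update implicitly changes many rows. Recomputing all $d$-nearest neighborhoods of a weighted directed graph takes near-linear time~\cite{HP16}.

Our algorithms are closest to heavy--light methods for maintaining joins, such as those of Kara et al.~\cite{KNNOZ19} and Abo-Khamis et al.~\cite{ACDKO26}. Nikolic and Olteanu~\cite{NO18} maintain regression over a join through sums of moment matrices, as we do. Phases with a small set of special nodes appear in~\cite{CPR11}, and exponents of the form $1-1/k$ appear in Chan's semi-online geometric algorithms~\cite{Cha03}. We borrow these ideas, as well as global rebuilding~\cite{Ove83}. What is new is the analysis of nearest neighborhoods in Lemmas~\ref{lem:saturated} and~\ref{lem:probes}, which gives the right value of $k$.

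The online matrix-vector (OMv) hypothesis is due to Henzinger et al.~\cite{HKNS15}. It was applied to joins by Berkholz et al.~\cite{BKS17} and generalized to $\mathrm{OuMv}_k$ by Jin and Xu~\cite{JX22}. We encode their problem in a regression instance. The further steps to hypercliques~\cite{LVW18} and orthogonal vectors~\cite{Wil05} follow standard patterns, including the treatment of polynomial pre-processing in~\cite{AV14}.

\section{Summation techniques}
\label{sec:tools}

\subsection{Pruning the graph}

The {\em label} of a walk is the pair (length, last node). Labels are ordered lexicographically. For a set $\Lambda$ of labels, $\ell+\Lambda$ is obtained by adding $\ell$ to every length. The list $\best_v(\Lambda)$ is obtained by discarding the labels with node $v$, keeping the smallest label of every other node, sorting, and keeping at most the first $d$.

Let $R(v)$ be $\best_v$ of the labels of all walks from $v$. Its nodes form the canonical row. We often use the following immediate fact. If $\Lambda$ is a set of labels of walks from $v$ that contains the first $j$ labels of $R(v)$, then these are also the first $j$ labels of $\best_v(\Lambda)$.

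Let $\sigma(u)$ list the $d$ smallest labels of arcs leaving $u$, or all of them if there are fewer. The {\em pruned graph} $\widehat G$ keeps only these arcs.

\begin{lemma}
\label{lem:prune}
In any graph, let $y$ be a node of $R(v)$ and let $\pi$ be a shortest path from $v$ to $y$. Every inner node $u$ of $\pi$ precedes $y$ in $R(v)$, and $(\dist(u,y),y)\in R(u)$. Moreover, $\pi$ has at most $d$ arcs and lies in the pruned graph.
\end{lemma}
\begin{proof}
The node $u$ precedes $y$ because weights are positive. Hence $\pi$ has at most $d$ arcs. If $d$ nodes preceded $y$ in $R(u)$, then $u$ and the at least $d-1$ of them that differ from $v$ would precede $y$ in $R(v)$, which is impossible. Applying this to the prefixes of $\pi$, the label of each arc $(u,u')$ of $\pi$ belongs to $R(u)$, and therefore to $\sigma(u)$.
\end{proof}

So $R(v)$ is the same in $G$ and $\widehat G$, and is computable in $O(1)$ time. We keep the arcs leaving each node in a search tree. In $O(\log n)$ time, an update then becomes $O(1)$ {\em changes}. A change {\em at $u$} replaces $\sigma(u)$, or creates or removes $u$ as an isolated node.

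\subsection{Portals and views}

Let $k\ge2$ and $t=\lceil n^{1/k}\rceil$. Both $t$ and $n/t$ are at most $t^{k-1}=O(n^{1-1/k})$. We work in {\em phases} of $O(t)$ changes.

At the start of a phase, let $I(u)$ be the set of nodes that reach $u$ by at most $d$ arcs of $\widehat G$, including $u$ itself. These sets have total size $O(n)$ and are not revised during the phase. The nodes with $|I(u)|>n/t$ are declared {\em portals}. In addition, $u$ becomes a portal just before any change at $u$, and new nodes are portals. There are thus $O(t)$ portals. All other nodes are {\em ordinary}.

Let $G^-$ be $\widehat G$ without the arcs that leave portals. The {\em view} of an ordinary node $v$ is its list $R(v)$ computed in $G^-$. We write it as
\[
V(v)=\big((\ell_1,y_1),(\ell_2,y_2),\dots\big).
\]
It may have fewer than $d$ labels. During a phase $G^-$ only loses arcs. Hence making $u$ a portal affects only views of nodes in $I(u)$, of which there are at most $n/t$, and no other view contains $u$. A change at a portal affects no view.

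\begin{lemma}
\label{lem:merge}
Let $v$ be ordinary and let $(\ell,y)$ be the $j$th label of $R(v)$.
\begin{enumerate}
\item[(a)] If some shortest path from $v$ to $y$ has no inner portal, then $(\ell,y)$ is among the first $j$ labels of $V(v)$.
\item[(b)] Otherwise there is $i\le d-1$ such that $y_i$ is a portal, the label $(\ell_i,y_i)$ precedes $(\ell,y)$ in $R(v)$, and $(\ell,y)\in\ell_i+R(y_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the path lies in $G^-$ by Lemma~\ref{lem:prune}. Distances in $G^-$ are no smaller than in $G$, so at most $j-1$ nodes precede $y$ there. For (b), take the first portal on a shortest path, and apply Lemma~\ref{lem:prune} and part (a) to it.
\end{proof}

\begin{lemma}
\label{lem:phases}
Suppose that a phase can be set up from $\widehat G$ in $\Ot(n)$ time, and that processing a change and computing $\sum_vg(v)$ each take $\Ot(t^{k-1})$ time. Then the worst-case update time is $\Ot(n^{1-1/k})$.
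\end{lemma}
\begin{proof}
Keep two copies of the structure, each with its own $\widehat G$. While one serves $t$ changes, the other queues them. It sets up a new phase during the first half of this period, with $\Ot(n/t)$ work per change. It empties the queue at double speed during the second half. Then the copies exchange roles.
\end{proof}

\subsection{Summing many rows at once}

\begin{theorem}[Willard and Lueker~\cite{WL85}]
\label{thm:range}
Consider at most $n$ points in a space of constant dimension, with values in a commutative semigroup. There is a deterministic structure that inserts a point, deletes a point, and returns the sum of the values in an axis-parallel box, each with $\Ot(1)$ time and semigroup additions in the worst case.
\end{theorem}

We keep one point for each ordinary node $v$ in such a {\em range tree}. Its coordinates are $v$, all $y_i$ and $\ell_i$, all differences $y_i-y_j$ and $\ell_i-\ell_j$, and bits telling which $y_i$ are portals. Missing labels are written as $(0,0)$. Its value is $(\rr_v\rr_v^*,b_v\rr_v)$, where $\rr_v=(1,y_1,\dots,y_d)^*$. Maintaining the tree costs $\Ot(n/t)$ per change.

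\begin{definition}
A {\em rule} is a deterministic procedure of $O(1)$ operations that is run on an unknown point. It may
\begin{itemize}
\item compare a coordinate with a number it has computed;
\item {\em probe} a position $i$ at which $y_i$ is a portal, and so learn $y_i$;
\item read $\sigma(u)$ for a node $u$ it knows, and so learn the nodes in $\sigma(u)$.
\end{itemize}
It ends by abstaining, or by outputting a row in which each entry is a known node or one of the symbols $y_i$.
\end{definition}

A rule that knows $y_i$ for all $i\in J$ can compute
\begin{equation}
\label{eq:merge}
Q_J=\best_v(\Lambda_J),\qquad \Lambda_J=V(v)\cup\bigcup_{i\in J}\big(\ell_i+R(y_i)\big).
\end{equation}
Indeed, comparing the lengths $\ell_i+c$ and $\ell_j+c'$ means comparing the coordinate $\ell_i-\ell_j$ with $c'-c$. Comparisons between nodes, including tests for repetitions and for equality with $v$, use the coordinates $v$, $y_i$ and $y_i-y_j$.

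\begin{lemma}
\label{lem:sum}
For a rule with at most $j$ probes, the contributions of the rows that it outputs can be summed over all points in $\Ot(t^j)$ time. The sum over the points with prescribed answers to all probes takes $\Ot(1)$ time.
\end{lemma}
\begin{proof}
Expand the rule into a decision tree. A comparison has three outcomes and a probe has $O(t)$. So there are $O(t^j)$ leaves, or $O(1)$ if the answers are prescribed. Every outcome confines one coordinate to an interval. Hence the leaves correspond to disjoint boxes. At a leaf with an output, $\mm_v=\mathbf B\rr_v$ for one nonnegative matrix $\mathbf B$. If the values in its box sum to $(\mathbf S,\mathbf s)$, the contributions sum to $(\mathbf B\mathbf S\mathbf B^*,\mathbf B\mathbf s)$.
\end{proof}

Measured values are only added and multiplied by nonnegative numbers here. Whenever we maintain the total of a changing family of sums below, we use a balanced tree with subtree sums. Both of our algorithms are therefore monotone.

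\section{Dynamic graph regression with fixed ties}
\label{sec:fixed}

In this section $k=d-1$. By Lemma~\ref{lem:merge}, $k$ probes determine any row, but we can afford only $k-1$. Storing a sum for every $k$-tuple of portals does not help directly. All portals may lead to one node, and a change there would invalidate all the sums. We show that the rows that need $k$ probes depend on no node beyond the $k$ portals themselves.

\subsection{Saturated nodes}

An ordinary node $v$ is {\em full} if $y_1,\dots,y_k$ exist and are all portals. Put $P=\{y_1,\dots,y_k\}$. A full node is {\em saturated} if the first $k$ nodes of $R(v)$ also form the set $P$.

\begin{lemma}
\label{lem:saturated}
Let $k=d-1\ge2$.
\begin{enumerate}
\item[(a)] A rule with at most $k-1$ probes abstains on saturated nodes and outputs the canonical row of every other ordinary node.
\item[(b)] A second rule outputs the canonical row of every saturated node and abstains otherwise. It probes only the first $k$ positions of full nodes, and reads only $\sigma(y_1),\dots,\sigma(y_k)$.
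\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $v$ is not full, let $J$ be the set of positions $i\le k$ that hold portals. Then $|J|\le k-1$, and $Q_J=R(v)$ by Lemma~\ref{lem:merge}.

If $v$ is full, take $J=[k-1]$. By Lemma~\ref{lem:merge}, a label of $R(v)$ that is missing from $\Lambda_J$ is preceded in $R(v)$ by $(\ell_k,y_k)$. That label is in turn preceded by the nodes $y_1,\dots,y_{k-1}$. So only the last label of $R(v)$ can be missing, and only if $v$ is saturated. The first $k$ labels of $Q_J$ are therefore correct. The rule abstains if their nodes form $P$, which it tests by comparisons. Otherwise it outputs $Q_J=R(v)$.

(b) The rule abstains unless $v$ is full. Let $W_i$ be the set of labels of walks from $y_i$ that have at most $d$ arcs of $\widehat G$, each leaving a node of $P$. The rule computes
\[
Q=\best_v\Big(V(v)\cup\bigcup_{i\le k}(\ell_i+W_i)\Big).
\]
Consider a label of $R(v)$ that is preceded only by nodes of $P$. By Lemma~\ref{lem:prune}, a shortest path with this label has all its inner nodes in $P$. The label of its first arc is in $V(v)$ by Lemma~\ref{lem:merge}(a). So the label of the whole path is in the union above. Thus $Q$ and $R(v)$ agree up to and including the first node outside $P$. It follows that $v$ is saturated exactly when the first $k$ nodes of $Q$ form $P$. In that case $Q=R(v)$, since $d=k+1$.
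\end{proof}

\subsection{The update algorithm}

\begin{theorem}
\label{thm:fixed}
Let $d\ge2$. On weighted directed graphs with fixed ties, a deterministic monotone algorithm maintains the exact solution in $\Ot(n^{1-1/(d-1)})$ worst-case time per update. Its pre-processing time is near-linear in the size of the graph.
\end{theorem}
\begin{proof}
First let $k=d-1\ge2$. For each ordered $k$-tuple of portals, store the total contribution of the saturated nodes whose views begin with this tuple. Also maintain the total over all tuples. By Lemmas~\ref{lem:sum} and~\ref{lem:saturated}(b), one such sum is computed in $\Ot(1)$ time. There are $O(t^k)=O(n)$ tuples, so a phase is set up in $\Ot(n)$ time.

The sum of a tuple depends only on its points and on the lists $\sigma$ of its own portals. After a change at $u$, we recompute the $O(t^{k-1})$ tuples that contain $u$. We also recompute the old and new tuples of the at most $n/t$ points that were altered or removed.

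To obtain $\sum_vg(v)$, we add two terms to the stored total. The unsaturated ordinary nodes are summed from scratch in $\Ot(t^{k-1})$ time, by Lemmas~\ref{lem:sum} and~\ref{lem:saturated}(a). The rows of the $O(t)$ portals are computed directly. Lemma~\ref{lem:phases} gives the bound.

For $d=2$ no phases are needed. Put all nodes in the range tree, with $\sigma(v)$ in place of the view. Let $a(v)$ be the first node of $\sigma(v)$, and let the {\em group} of $a$ be $\{v:a(v)=a\}$. By Lemma~\ref{lem:prune},
\[
R(v)=\best_v\big(\sigma(v)\cup(\ell_1+\sigma(a(v)))\big).
\]
As in Lemma~\ref{lem:sum}, the contribution of one group is computed in $\Ot(1)$ time. We store these contributions and their total. A change at $u$ affects only the group of $u$ and the groups of the old and new $a(u)$.
\end{proof}

Canonical rows are valid, so Theorem~\ref{thm:fixed} applies to every setting of Table~\ref{tab}.

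\section{Dynamic graph regression with free ties}
\label{sec:free}

In this section $G$ is directed and unweighted, ties are free, and $k=d-2$. We save one more probe by ignoring portals that could only produce ties.

\subsection{Flat nodes}

Let $\Gamma(h)$ be the set of nodes reachable from $h$ by at most two arcs of $\widehat G$. An ordinary node is {\em exceptional} if it lies in $\Gamma(h)$ for some portal $h$. There are $O(t)$ exceptional nodes. An ordinary node is {\em flat} if it has exactly $k$ out-neighbors and all of them are portals. Equivalently, its view consists of exactly $k$ nodes, all portals.

\begin{lemma}
\label{lem:probes}
Let $k=d-2\ge2$. A rule with at most $k-1$ probes abstains on flat nodes and outputs a valid row for every ordinary node that is neither flat nor exceptional.
\end{lemma}
\begin{proof}
On a node that is not flat, the rule starts with $J=\emptyset$ and repeats the following, with $Q_J$ and $\Lambda_J$ as in~\eqref{eq:merge}.
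\begin{enumerate}
\item Let $i$ be the first position outside $J$ that holds a portal. If there is none, output $Q_J$.
\item If $Q_J$ has $d$ labels, all of length at most $\ell_i+1$, output $Q_J$.
\item Probe $i$. Add to $J$ every position that holds a portal in $\Gamma(y_i)$, including $i$. These portals are identified by comparisons, without further probes.
\end{enumerate}

{\em The output is valid.} In step 1, $Q_J=R(v)$ by Lemma~\ref{lem:merge}. In step 2, the same lemma shows that all labels of $R(v)$ of length at most $\ell_i$ lie in $\Lambda_J$. They form a common prefix of $R(v)$ and $Q_J$. At each later position $j$, the length in $Q_J$ is at most $\ell_i+1\le\rho_j$.

{\em At most $k-1$ probes are made.} Let $v$ be non-exceptional, and suppose that the rule is about to make its $k$th probe. Let $h_1,\dots,h_k$ be the portals of these $k$ probes, and let $\delta_1\le\dots\le\delta_k=\delta$ be their lengths in the view. Let $S$ be the set of nodes other than $v$ that have a label of length at most $\delta+1$ in the current $\Lambda_J$. Since step 2 did not apply, $|S|\le d-1=k+1$.

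Let $q$ and $q'$ be the first two nodes of $R(h_1)$. Both lie in $\Gamma(h_1)$. They differ from $v$ because $v$ is not exceptional, and from $h_2,\dots,h_k$ because of step 3. As $k\ge2$, the position of $h_1$ is already in $J$, so $q\in S$. Hence
\[
S=\{h_1,\dots,h_k,q\},\qquad q'\notin S.
\]
The latter forces $\delta_1=\delta$ and $\dist(h_1,q')=2$. By Lemma~\ref{lem:prune}, $(q,q')$ is then an arc of $\widehat G$ and $(1,q')\in R(q)$.

Since $|S|<d$, every node other than $v$ within distance $\delta+1$ of $v$ in $G^-$ belongs to the view, and so to $S$. Suppose that $q$ is within distance $\delta$ in $G^-$. If $q$ is ordinary, then $q'$ is within distance $\delta+1$ in $G^-$. If $q$ is a portal, its position joined $J$ together with that of $h_1$. Either way $q'\in S$, a contradiction.

So the nodes other than $v$ within distance $\delta$ in $G^-$ are exactly $h_1,\dots,h_k$, and all are at distance $\delta$. This means that $\delta=1$ and $v$ is flat, again a contradiction. We may therefore let the rule abstain whenever it would make a $k$th probe.
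\end{proof}

\subsection{The update algorithm}

\begin{theorem}
\label{thm:free}
Let $d\ge3$. On unweighted directed graphs with free ties, a deterministic monotone algorithm maintains the exact solution in $\Ot(n^{1-1/(d-2)})$ worst-case time per update. Its pre-processing time is near-linear in the size of the graph.
\end{theorem}
\begin{proof}
We take out-neighbors in $\widehat G$. By Lemma~\ref{lem:prune}, a row that is valid in $\widehat G$ is valid in $G$.

{\em The case $k=d-2\ge2$.} For a set $P=\{p_1<\dots<p_k\}$ of portals, let $q_1<q_2$ be the two smallest nodes outside $P$ that are out-neighbors of nodes of $P$. If there are fewer than two, the missing ones are written as $0$. Consider a non-exceptional flat node whose out-neighbors are $P$. It reaches $d$ other nodes, so $q_1\ne0$.
\begin{itemize}
\item If $q_2\ne0$, then $(p_1,\dots,p_k,q_1,q_2)$ is a valid row.
\item If $q_2=0$, then $q_1$ is the only node at distance two. The nodes at distance three are the out-neighbors of $q_1$ outside $P$, and there is at least one. The smallest of them completes the valid row $(p_1,\dots,p_k,q_1,\cdot)$.
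\end{itemize}
None of these entries is the flat node itself, because it is not exceptional.

Keep a second range tree with one point $(p_1,\dots,p_k,q_1,q_2)$ for each $P$. Its value is $(n_P\rr\rr^*,b_P\rr)$, where $\rr=(1,p_1,\dots,p_k,q_1,q_2)^*$. Here $n_P$ and $b_P$ are the number and the total measured value of the flat nodes in the first tree whose out-neighbors are $P$. One query to the first tree gives both. The second tree is built in $\Ot(t^k)=\Ot(n)$ time. A change at $u$ affects the $O(t^{k-1})$ sets that contain $u$, and $O(n/t)$ further sets through altered points of the first tree.

To compute $\sum_vg(v)$, first sum the canonical rows of the $O(t)$ portals and exceptional nodes directly. Temporarily delete the exceptional nodes from the first tree and adjust the second, in $\Ot(t)$ time. The remaining nodes that are not flat are summed in $\Ot(t^{k-1})$ time by Lemmas~\ref{lem:sum} and~\ref{lem:probes}. The flat nodes with $q_2\ne0$ form one box of the second tree. For those with $q_2=0$, enumerate the $O(t)$ out-neighbors of portals as values of $q_1$. For each, comparing the $p_i$ with the nodes of $\sigma(q_1)$ gives $O(1)$ boxes on which the last entry is constant. Each box is summed as in Lemma~\ref{lem:sum}. Finally, restore the exceptional nodes. Lemma~\ref{lem:phases} gives the bound.

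{\em The case $d=3$.} Use the range tree and the groups from the case $d=2$ of Theorem~\ref{thm:fixed}. For $v$ in the group of $a$, list the nodes of $\sigma(v)$, followed by the new nodes of $\sigma(a)$ other than $v$. If the list has at least three nodes, its first three form a valid row, and we store the total contribution of such rows with the group. Otherwise the list is $(a,c)$ for some $c$, since $v$ reaches three other nodes. Every path out of $\{v,a,c\}$ then leaves from $c$. So the first node of $\sigma(c)$ outside $\{v,a\}$ completes a valid row.

Call the nodes with list $(a,c)$ a {\em bundle}. A bundle is a union of $O(1)$ boxes. Since $a$ has an out-neighbor, each node $v$ of the bundle satisfies $c\in\sigma(a)$ or $v\in\sigma(a)$. Hence a group has $O(1)$ nonempty bundles, and they can be found in $\Ot(1)$ time.

Each node $c$ keeps its bundles in a balanced tree ordered by $a$, with values $\sum_v(\rr\rr^*,b_v\rr)$ for $\rr=(1,a,c)^*$. At most six of them have $a\in\sigma(c)$ or contain a node of $\sigma(c)$. These are summed from the range tree. In all the others, the third entry is the first node of $\sigma(c)$, so $O(1)$ interval queries sum them. We store the resulting total at $c$. After an entire update has been applied, we recompute its $O(1)$ affected groups. We then recompute the totals at the changed nodes, and at the $O(1)$ nodes $c$ that had or now have a bundle from these groups. This takes $\Ot(1)$ time.
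\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section $k\ge2$. For $k=1$ the upper bounds are already polylogarithmic.

\subsection{The hard graphs}

Fix $N\ge d$ and $T\subseteq[N]^k$. Take integers $A$ and $n$ with $CN\le A\le n/4$ and $|T|\le n/4$, where $C$ is a large enough constant. We define three families of graphs, which share the following parts.
\begin{itemize}
\item There is a {\em hub} $h_{i,j}$ for each $i\in[k]$ and $j\in[N]$.
\item For each $\tau\in T$, a {\em tuple node} has edges to $h_{1,\tau_1},\dots,h_{k,\tau_k}$.
\item There is a clique $K$ on the nodes $1,\dots,d+1$. {\em Padding nodes} bring the number of nodes to $n$, and each has edges to all of $K$.
\item There are $d$ separate components, the {\em anchors}. The $j$th is a path $a_0,\dots,a_d$ in which $a_j$ is marked.
\end{itemize}
Each hub is {\em on} or {\em off}, and one edge update switches it.

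{\em Family U} (undirected, unweighted, fixed ties, $d=k+1$). Add nodes $z_1,\dots,z_d$, each adjacent to all hubs. A hub is off when it is adjacent to node $1$.

{\em Family W} (undirected, weighted, free ties, $d=k+1$). Take family U. Edges inside $K$ and edges between hubs and node $1$ have weight $2$. Edges at the nodes $z_j$ have weight $3$. Edges at tuple nodes and padding nodes have weight $4$. The $i$th edge of an anchor has weight $2^i$.

{\em Family D} (directed, unweighted, free ties, $d=k+2$). Edges point away from tuple nodes and padding nodes, and $K$ has arcs in both directions. Each anchor is closed into a directed cycle $a_0\to\dots\to a_d\to a_0$. Add nodes $p,q,z_1$ with arcs $p\to q\to z_1$, arcs from $z_1$ to all of $K$, and arcs from all hubs to $q$. A hub is off when it has an arc to $p$.

The identifiers are $1,\dots,n$. After $K$ come $p$, $q$ and the unmarked anchor nodes, which are $O(1)$. Next come the hubs, which are $O(N)$ and at most $A$. The marked node of the $j$th anchor is $A+j$. The nodes $z_j$, followed by the tuple nodes, take the largest identifiers, which all exceed $n/2$. Padding nodes take the rest.

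These graphs have $O(n)$ edges, and every node reaches $d$ others. Family U belongs to all four settings with fixed ties, W to both weighted settings with free ties, and D to the remaining setting.

A {\em witness} is a tuple node whose hubs are all on. Let $\cc=\mathbf e_d$ in family D, and $\cc=\mathbf e_d-\mathbf e_{d-1}$ in U and W, where $\mathbf e_j$ is the $j$th unit vector.

\begin{lemma}
\label{lem:rows}
In each family, the following hold for all states of the hubs and every permitted $\M$.
\begin{enumerate}
\item[(a)] The last entry in the row of a tuple node exceeds $n/2$ if it is a witness, and is $O(1)$ otherwise.
\item[(b)] Witnesses have $\mm_v^*\cc\ge n/4$. Padding nodes have $|\mm_v^*\cc|=O(1)$. All other nodes outside the anchors have $|\mm_v^*\cc|=O(N)$.
\item[(c)] The rows of anchor nodes are always the same. The rows of the $d$ nodes $a_0$ form a matrix $A\mathbf I+\mathbf E$, where $\mathbf E$ has entries $O(1)$.
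\end{enumerate}
\end{lemma}
\begin{proof}
In U and W, the row of a tuple node begins with its $d-1$ hubs. It ends with node $1$ if one of them is off, and with some $z_j$ otherwise. In U this follows from the tie rule. In W, node $1$ is at distance $6$ if one of these hubs is off, the $z_j$ are at distance $7$, and all remaining nodes are at distance at least $8$. The row of a hub consists of nodes $z_j$, preceded by node $1$ if the hub is off. As $d\ge3$, its last two entries differ by less than $d$. The rows of the $z_j$ and of the nodes of $K$ contain only hubs and nodes of $K$. The rows of padding nodes lie in $K$.

In D, the row of a tuple node begins with its $d-2$ hubs. It continues with $q,z_1$ for a witness, and with $p$ and $q$ in some order otherwise. Any other row outside the anchors has at most three entries from $\{p,q,z_1\}$, followed by nodes of $K$. As $d\ge4$, it ends in $K$.

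This proves (a) and (b). For (c), the anchors have no ties in W and D, and ties are fixed in U. The row of $a_0$ is $(a_1,\dots,a_d)$.
\end{proof}

\begin{corollary}
\label{cor:rows}
In each of the seven settings, if $k\ge2$, one edge update can force $\Omega(n)$ rows to change. So the embedding is not edge-update-efficient.
\end{corollary}
\begin{proof}
Take $T=\{1\}\times[N]^{k-1}$ and $n=\Theta(|T|)$, with all hubs on. Switch $h_{1,1}$ off and apply Lemma~\ref{lem:rows}(a).
\end{proof}

\subsection{Monotone algorithms}

\begin{theorem}
\label{thm:monotone}
In each of the seven settings, if $k\ge2$, every monotone algorithm with polynomially many pre-processing steps needs $\Omega(n^{1-1/k}/\log^kn)$ expected amortized steps per update. This holds against an oblivious adversary that only updates edges.
\end{theorem}
\begin{proof}
Take $T=[N]^k$, $A=N^k$ and $n=4N^k$. Suppose that pre-processing takes at most $n^c$ steps, for an integer $c\ge1$. The adversary plays $n^c$ rounds. In each it sets every hub on or off, uniformly and independently, using $O(N)$ updates. Let $X$ be the set of witnesses at the end of a round.

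Condition on the history before the round. Let $\mathcal F$ be the set of forms stored at that time, and suppose $|\mathcal F|\le n^{c+2}$. A {\em level set} of a form is the set of tuple nodes whose coefficients exceed some threshold. Each form has at most $n$ nonempty level sets. Put $L=\lceil(c+4)\log_2n\rceil$. A set of more than $L^k$ tuple nodes uses more than $L$ hubs, so it lies in $X$ with probability less than $2^{-L}$. By a union bound and a Chernoff bound, with probability $1-o(1)$ both of the following hold:
\begin{itemize}
\item every level set of a form in $\mathcal F$ that lies in $X$ has size at most $L^k$;
\item $|X|\ge(N/3)^k$.
\end{itemize}

Assume this, and let the round take $s$ steps. Unrolling them gives
\[
(\M^*\bb)_d=\sum_i\lambda_if_i
\]
with at most $2s+1$ terms, where $\lambda_i>0$ and $f_i\in\mathcal F$. There is no cancellation, so the coefficients of each term are bounded by the last column of $\M$. By Lemma~\ref{lem:rows}(a), they are at most a constant $c_0$ on tuple nodes outside $X$, and they are at most $n$ everywhere. The tuple nodes on which $\lambda_if_i$ exceeds $c_0$ thus form a level set of $f_i$ inside $X$. Hence the coefficients of one term on the tuple nodes sum to at most $nL^k+c_0n$. On the left side they sum to at least $|X|n/2$. It follows that $s=\Omega(n/\log^kn)$.

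So each round, with probability $1-o(1)$, either takes $\Omega(n/\log^kn)$ steps or starts with more than $n^{c+2}$ stored forms. If the latter ever happens, the updates have already taken $\Omega(n^{c+2})$ steps. The expected total is therefore $\Omega(n^{c+1}/\log^kn)$, over $O(n^{c+1/k})$ updates.
\end{proof}

\subsection{Unrestricted and approximate algorithms}

The anchors allow a single witness to be detected from a very rough solution. Let $m\ge\max\{|T|,N^2\}$, fix $0<\gamma\le1/2$, and take $A=\lceil m^{1+\gamma}\rceil$ and $n=\lceil m^{1+2\gamma}\rceil$. Set $b_v=\mm_v^*\cc$ on anchor nodes and $b_v=0$ elsewhere. By Lemma~\ref{lem:rows}(c), $\bb$ is fixed, $\|\bb\|_2=O(A)$, and $\M$ has full column rank.

\begin{lemma}
\label{lem:gap}
Let $\alpha=o(m^\gamma)$, let $m$ be large, and let $\xx$ be an $\alpha$-approximation. Then $\|\xx-\cc\|_\infty\le1/(8d)$ if and only if there is no witness.
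\end{lemma}
\begin{proof}
Suppose that there is no witness. By Lemma~\ref{lem:rows}(b),
\[
\|\M\cc-\bb\|_2^2=O(mN^2+n)=O(m^2).
\]
The triangle inequality gives $\|\M(\xx-\cc)\|_2=O(\alpha m)$. Restricting to the rows $A\mathbf I+\mathbf E$, we get $\|\xx-\cc\|_2=O(\alpha m/A)=o(1)$.

Now suppose that $v$ is a witness and $\|\xx-\cc\|_\infty\le1/(8d)$. The residual at $v$ is at least $n/4-n/8=n/8$. But comparison with the zero vector gives $\|\M\xx-\bb\|_2\le\alpha\|\bb\|_2=o(n)$, a contradiction.
\end{proof}

A {\em product query} gives sets $U_1,\dots,U_k\subseteq[N]$ and asks whether $T$ meets $U_1\times\dots\times U_k$. We consider three hypotheses, each for randomized algorithms.
\begin{itemize}
\item $\mathrm{OuMv}_k$~\cite{JX22}: for no $\epsilon>0$ can $N$ online product queries be answered in total time $O(N^{k+1-\epsilon})$ after polynomial pre-processing of $T$. For $k=2$ this is equivalent to OMv~\cite{HKNS15}.
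\item Hyperclique~\cite{LVW18}: for no $s>3$ and $\epsilon>0$ can an $s$-clique in a $3$-uniform hypergraph on $\nu$ vertices be detected in $O(\nu^{s-\epsilon})$ time.
\item The Strong Exponential Time Hypothesis (SETH). We use its consequence~\cite{Wil05} that there is no $\epsilon>0$ such that, for every $c$, an orthogonal pair between two sets of $\nu$ vectors in $\{0,1\}^{c\log\nu}$ can be detected in $O(\nu^{2-\epsilon})$ time.
\end{itemize}

\begin{theorem}
\label{thm:general}
Fix one of the seven settings, with $k\ge2$. Consider an algorithm with pre-processing time $O(n^\eta)$ and amortized update time $O(n^\kappa)$, where $\eta\ge1$ and $0\le\kappa<1$ are constants. Suppose that after each update of any fixed sequence it outputs an $n^{o(1)}$-approximation with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $\kappa<1-1/k$, the $\mathrm{OuMv}_k$ hypothesis is false.
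\item[(b)] If $\kappa<1-2/a$ for an integer $a\ge4$ with $\binom a2\le k$, the hyperclique hypothesis is false.
\item[(c)] If such algorithms exist for all $d$ with the same $\eta$ and $\kappa$, SETH is false.
\end{enumerate}
\end{theorem}
\begin{proof}
To answer a product query, switch $h_{i,j}$ on exactly when $j\in U_i$, and apply the test of Lemma~\ref{lem:gap}. We run $O(\log n)$ independent copies and take the majority of their tests. After $\Ot(n^\eta)$ pre-processing, polynomially many queries are then answered correctly with high probability, in amortized time
\[
\Ot(Nn^\kappa)=\Ot(Nm^{\kappa+2\gamma}).
\]

(a) Take $m=N^k$ and $\gamma$ small enough that $1+k(\kappa+2\gamma)<k$.

(b) Let $N=\nu^2$ index the pairs of vertices, and let $m=\nu^a$. Represent each $a$-clique by the tuple of its pairs, repeating a pair to fill $k$ coordinates. These tuples form $T$. For each $(s-a)$-clique $Y$, make one query. In it, every $U_i$ is the set of pairs $e$ that are disjoint from $Y$ and for which $Y\cup e$ is a clique. The answer is positive exactly when $Y$ extends to an $s$-clique. The queries take $\Ot(\nu^{s-a+2+a(\kappa+2\gamma)})$ time, which is $O(\nu^{s-\epsilon})$ for small $\gamma$ and $\epsilon$. The exponent of the pre-processing time does not depend on $s$, so we choose $s$ larger than it.

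(c) Put $\gamma=(1-\kappa)/4$ and $m=\lceil\nu^{1/(2\eta)}\rceil$. Split the first set of vectors into groups of size at most $m$. Split the coordinates into $k$ blocks. Choose the constant $k$, and hence $d$, so large that a block has $N\le m^\gamma$ possible patterns. Each group is then a set $T\subseteq[N]^k$. A vector of the second set gives the query in which $U_i$ holds the patterns orthogonal to its $i$th block. Since $n\le m^2$, one group costs $\Ot(m^{2\eta})=\Ot(\nu)$ for pre-processing and $\Ot(\nu m^{1-\gamma})$ for all queries. The total is $\Ot(\nu^{2-\gamma/(2\eta)})$, and this exponent does not depend on $c$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\begin{itemize}
\item For monotone algorithms our bounds match up to polylogarithmic factors. In particular, polylogarithmic update time is possible exactly for $d\le3$ on unweighted directed graphs with free ties, and exactly for $d\le2$ in the other six settings. The freedom to break ties is thus worth one column on unweighted directed graphs, and nothing on weighted graphs.

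\item We prove no lower bound for undirected unweighted graphs with free ties. Family U does show that the choice of ties in~\cite{C19b} cannot be truly arbitrary. The bound of $O(d^d)$ changed rows stated there fails when smaller identifiers are preferred.

\item We do not prove an unconditional lower bound for unrestricted algorithms. Algebraic methods have recently refuted the 3SUM and APSP hypotheses and hinted variants of OMv~\cite{AV26}. Theorem~\ref{thm:general}(a) is therefore best read as a reduction: a smaller exponent requires a faster algorithm for online product queries. Our other results, including parts (b) and (c), do not depend on OMv or $\mathrm{OuMv}_k$.

\item We have not optimized the dependence on $d$. The range tree has $O(d^2)$ dimensions, so the hidden polylogarithmic factor is large.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

With directions, weights or fixed ties, one edge update can change a constant fraction of the $d$-nearest neighborhood embedding. The exact regression solution can still be maintained in sublinear time. The exponent is $1-1/(d-2)$ on unweighted directed graphs with free ties, and $1-1/(d-1)$ in the other six settings. No subtraction-free algorithm improves these exponents, and under SETH no single exponent below $1$ works for all $d$, even for rough approximations.

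\end{document}
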